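\documentclass{article}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\iid}{i.i.d.\@}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Md}{M^{\mathrm{dep}}}
\newcommand{\hP}{\hat P}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
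\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{Local Privacy Erases Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most accuracy guarantees under differential privacy (DP) assume \iid{} users, and extensions to dependent data have been proved one estimator at a time. We show that in the local model they hold for all procedures at once. Suppose that sums of bounded functions of $n$ observations have variance at most $\rho n$, and let $\eps\le1$. If the users take part in an $\eps$-locally private protocol in random order, its transcript is within total variation distance $(\rho+6)\eps^2$ of its transcript on \iid{} data. The protocol may be fully interactive and the data space is arbitrary. More generally, every estimator, test or confidence set that needs $k$ \iid{} users needs only $O((1+\rho\eps^2)k)$ dependent ones at a constant confidence level, and this is optimal. For an arbitrary joint law we characterize the largest distance that any protocol can produce. Up to constants and an additive $O(\eps^2)$, it is attained by a single randomized response question. Under an entropic condition, which covers Gaussian data and noisy log-Sobolev data, rare events stay rare for every fixed $\rho$, so rates are preserved without knowledge of $\rho$. The central model behaves differently: at constant $\eps$, replacing $k$ \iid{} records from a domain $\X$ takes $\Theta(\rho k^2\log|\X|)$ dependent ones in the worst case.
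\end{abstract}

\section{Introduction}

Differential privacy (DP) now has a large statistical theory. In the local model, where users randomize their own data, optimal procedures are known for many estimation and testing problems \citep{klnrs2011,djw2018}. Almost all of this theory treats the users as an \iid{} sample. Real users share households, hospitals and social networks, so their records are correlated and differently distributed.

\citet{ram2025} began a systematic study of DP under such dependence. They showed that a Winsorized mean keeps its \iid{} rate, in the central and in the local model, when the joint law satisfies a log-Sobolev inequality, and they reduced several regression problems to mean estimation. They name inference under dependence as the most pressing next step, and also raise weaker assumptions and adaptive procedures such as noisy optimization. These are instances of one question: \emph{which guarantees proved for private algorithms on \iid{} data survive weak dependence, and at what price?}

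We answer this question in both models, for all problems that concern the marginal distribution of the data. Our results are as follows.

\begin{enumerate}[(a)]
\item A transfer theorem for all local protocols: suppose that $\Var(\sum_i\phi(X_i))\le\rho n$ whenever $|\phi|\le1$. Run any $\eps$-locally private protocol, $\eps\le1$, on $k$ of the $n$ users, chosen in random order. Its transcript is then within total variation distance $(\rho+6)\eps^2k/n$ of its transcript on \iid{} data (Theorem \ref{thm:tv}). The choice $k=n$ is allowed. No mixing, tail or dimension condition is needed.

\item A characterization for every joint law: no interactive protocol can separate the data from an \iid{} sample much better than one yes-or-no question, answered by randomized response. This gives a two-sided formula for the largest distance (Theorem \ref{thm:exact}).

\item High-probability guarantees: under an exponential version of the variance condition, an event of probability $\beta$ on \iid{} data has probability at most $C\beta^{c}$ on dependent data, where $C$ and $c$ depend only on $\rho\eps^2$ (Theorem \ref{thm:tail}). This holds when $\rho\eps^2$ is large, and the protocol does not need to know $\rho$.

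\item Estimation and inference: upper bounds, lower bounds, levels of tests and coverage of confidence sets all transfer, at the optimal price of a factor $O(1+\rho\eps^2)$ in the number of users (Section \ref{sec:stat}). No long-run variance has to be estimated.

\item The central model: here the price is a factor of order $\rho k\log|\X|$, and at constant $\eps$ no method can do better in general (Theorem \ref{thm:central}). So the conclusion of \citet{ram2025} for means extends to every problem in the local model, but not in the central one.
\end{enumerate}

\subsection{Related Work}

Besides \citet{ram2025}, private regression and inference with dependence within users are studied by \citet{sopa2026}. A separate line of work estimates the dependence structure itself under local privacy \citep{kroll2024,bkk2025,ir2026}. \citet{kss2022} study when DP implies generalization on correlated data, and \citet{dagan2019} study non-private learning under Dobrushin's condition. The classical general reduction to independence is blocking \citep{yu1994}. It requires $\beta$-mixing along a known ordering and typically discards all but a vanishing fraction of the data.

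The closest results to ours are the noisy de Finetti theorems of \citet{hnw2026a,hnw2026b}, which go back to \citet{df1980}. They compare sampling with and without replacement from a \emph{fixed} population, when all draws pass through the \emph{same} channel. In that setting their bounds already give the order of our Lemma \ref{lem:without}. We allow a random, dependent population and arbitrary interactive protocols, and we compare with a single product law instead of a mixture. \citet{erlingsson2019} also run local protocols in random order, for the different purpose of amplifying privacy.

Our proofs use several known ideas. The product form of a transcript is standard \citep{bno2008}, and Lemma \ref{lem:orth} contains a version of the contraction bound of \citet{djw2018}. We bound permanents from below by combining matrix scaling with van der Waerden's inequality, as \citet{lsw2000} do, and use the rounding step of \citet{awr2017}. That permanents of dense doubly stochastic matrices are of order $n!/n^n$ goes back to the approximation of \citet{mccullagh2014}. For small $\eps$, the upper bound we need also follows from scaling and \citet[Theorem 1.2]{hnw2026b}. We prove it for all $\eps\le1$ with a recursive coupling of the kind used for spin systems \citep{cz2023}. Lemma \ref{lem:factor} is a quantitative case of the factorization theorems of \citet{nikishin1970} and \citet{maurey1974}. Its proof combines Nikishin's exhaustion argument with the truncation proof of Grothendieck's inequality \citep[Section 3.5]{vershynin2018}. The upper bound in the central model follows information-theoretic proofs of de Finetti's theorem \citep{gk2021}.

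\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The data $X^n=(X_1,\dots,X_n)$ take values in a standard Borel space $\X$. We write $\hP=\frac1n\sum_i\delta_{X_i}$ for their empirical measure and call $\E\hP$ the \emph{average marginal}. We set $Q\phi=\int\phi\,dQ$, and $\B$ is the set of measurable $\phi:\X\to[-1,1]$. Further, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, $\KL$ is the relative entropy, and $R=e^\eps$. The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

\subsection{Differential Privacy}

An algorithm is $\eps$-DP in the central model if replacing one record changes the probability of every event by a factor of at most $e^\eps$. For the local model we only need the form of the likelihood.

\begin{definition}{(Locally Private Protocol).}
\label{def:ldp}
An $\eps$-LDP protocol with $k$ slots is a Markov kernel from $\X^k$ to a space of transcripts $z$ that has a density
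\[
\prod_{t=1}^k g_t(z,x_t),\qquad 1\le g_t\le e^\eps,
\]
with respect to a fixed measure, where the $g_t$ are measurable.
\end{definition}

This covers non-interactive, sequentially interactive and fully interactive protocols with public randomness \citep{jmnr2019}. Indeed, the probability of a transcript is a product of a factor for the server and a factor for each user, which collects the probabilities of that user's messages. Privacy of the transcript says that each user's factor varies by at most $e^\eps$. Dividing it by its infimum (the essential infimum, for continuous messages) gives $g_t$. User-level privacy is the case $\X=\R^{T\times d}$.

The only change we make to a protocol is to fill its slots at random.

\begin{algorithm}[H]
\caption{RandomOrder$(\mathcal A,X^n)$:}
\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE an $\eps$-LDP protocol $\mathcal A$ with $k\le n$ slots
\STATE draw a uniformly random injection $\pi:[k]\to[n]$
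\STATE run $\mathcal A$ with user $\pi(t)$ in slot $t$
\RETURN the transcript, indexed by slots
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:order} is $\eps$-LDP for every fixed $\pi$, so the untrusted server can draw $\pi$. We write $\Md$ for the law of its output and $M_Q$ for the law of the transcript on $k$ \iid{} inputs from $Q$. The mixture $\bar M=\E M_{\hP}$ corresponds to sampling users with replacement and is used only in the analysis.

\subsection{Dependence Conditions}

\begin{assumption}{(Variance inflation).}
\label{ass:var}
For some $\rho\ge0$ and all $\phi\in\B$, $\Var\big(\sum_{i=1}^n\phi(X_i)\big)\le\rho n$.
\end{assumption}

\begin{assumption}{(Entropic dependence).}
\label{ass:ent}
Let $P=\E\hP$. For some $\rho\ge1$ and all bounded measurable $\phi$,
\[
\E\exp\Big(\sum_{i=1}^n\phi(X_i)\Big)\le\big(Pe^{\rho\phi}\big)^{n/\rho}.
\]
\end{assumption}

Assumption \ref{ass:ent} is a Brascamp--Lieb inequality. It is dual to subadditivity of entropy \citep{cc2009}, a form of which is known as entropic independence \citep{anari2022}. It weakens as $\rho$ grows and always holds for $\rho=n$. Expanding around $\phi=0$ shows that it implies Assumption \ref{ass:var} with the same $\rho$.

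\begin{lemma}
\label{lem:examples}
Assumption \ref{ass:ent} holds in the following cases.
\begin{enumerate}[(a)]
\item The $X_i$ are functions of finitely many independent variables, each of which affects at most $\rho$ of the $X_i$.
\item The $X_i\in\R^d$ are jointly Gaussian and $\Cov(X^n)\preceq\rho\operatorname{diag}(\Cov(X_1),\dots,\Cov(X_n))$.
\item $X^n=Y^n+sG$, where $Y^n\in\R^{nd}$ has log-Sobolev constant $\rho_0$ and $G$ is an independent standard Gaussian vector. Here $\rho=1+\rho_0/s^2$.
\end{enumerate}
Assumption \ref{ass:var} also holds in the following cases.
\begin{enumerate}[(a),resume]
\item $X^n\in\R^n$ has log-Sobolev constant $\rho_0$ and a density $e^{-V}$, where $V\in C^2$ and $\|\nabla^2V\|_{op}\le\beta$. Here $\rho=31(1+\rho_0\beta)$.
\item The sequence has strong mixing coefficients $\alpha_j$, and $\rho=1+8\sum_{j\ge1}\alpha_j$. Or it is pairwise independent, and $\rho=1$.
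\end{enumerate}
\end{lemma}

As in \citet{ram2025}, a log-Sobolev constant $\rho_0$ means $\operatorname{Ent}(f^2)\le2\rho_0\E\|\nabla f\|^2$. Cases (a) and (b) contain their random effects, longitudinal regression and nonparametric regression models. Cases (c) and (d) derive our conditions from a joint log-Sobolev inequality together with noise or smoothness. We do not claim that their column-wise condition alone implies ours. The lemma is proven in Appendix \ref{app:prelim}.

\section{Transfer Theorems in the Local Model}
\label{sec:local}

The results of this section are proven in Appendix \ref{app:local}.

\subsection{Total Variation Bound}

We compare $\Md$ with $M_P$ through $\bar M$. The first step makes no assumption on the data.

\begin{lemma}
\label{lem:without}
For every law of $X^n$ and every $\eps$-LDP protocol with $k\le n$ slots,
\[
\TV(\Md,\bar M)\le\frac{R^2(R-1)^2}{4}\cdot\frac kn .
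\]
If $\eps\le1$, then also $\Md(A)\le e^{C\eps^2}\bar M(A)$ for all events $A$.
\end{lemma}

Given the data, the likelihood ratio between the two sampling schemes is a permanent. We bound it for each transcript separately, which is why interaction causes no difficulty. The second step is also a pointwise bound.

\begin{lemma}
\label{lem:with}
Let $P=\E\hP$. If $\Var(\hP g_t(z,\cdot))\le v$ for all $t$ and $z$, then $\bar M(A)\ge e^{-kv/2}M_P(A)$ for all events $A$. In particular, $\TV(\bar M,M_P)\le kv/2$.
\end{lemma}

\begin{theorem}
\label{thm:tv}
Let $X^n$ fulfill Assumption \ref{ass:var} and have average marginal $P$. For every $\eps>0$ and every $\eps$-LDP protocol with $k\le n$ slots,
\[
\TV(\Md,M_P)\le\frac{(e^\eps-1)^2(\rho+2e^{2\eps})}{8}\cdot\frac kn .
\]
For $\eps\le1$ the right hand side is at most $(\rho+6)\eps^2k/n$.
\end{theorem}

\begin{example}
\citet{ram2025} simulate Gaussian data with covariance $(0.95^{|i-j|})_{i,j}$ at $\eps=0.1$. Lemma \ref{lem:examples}(b) gives $\rho=39$. Even with $k=n$, no event about the transcript of any $0.1$-LDP protocol changes its probability by more than $0.06$ relative to \iid{} data, whatever the value of $n$.
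\end{example}

\begin{remark}
The random order is necessary. Let $X_{2i-1}=X_{2i}$ be fair signs, independent across $i$, so that $\rho=2$. In the natural order, the randomized responses within a pair have correlation of order $\eps^2$, which is detected once $n\eps^4\to\infty$. This is the effective sample size found by \citet{ir2026}.
\end{remark}

\subsection{A Characterization for Arbitrary Dependence}

We now drop all assumptions. For any law of $X^n$ and any probability measure $P$, define
\[
D:=\sup_{\phi\in\B}\Big|\E\exp\big(\mathrm i\,\eps\sqrt k\,(\hP\phi-P\phi)\big)-1\Big| .
\]

\begin{theorem}
\label{thm:exact}
Let $\eps\le1$ and $2\le k\le n$. For every law of $X^n$ and every $P$,
\[
\sup_{\mathcal A}\TV(\Md,M_P)+\frac{\eps^2k}{n}\;\asymp\;D+\frac{\eps^2k}{n},
\]
where the supremum is over all $\eps$-LDP protocols with $k$ slots. The same holds if the supremum is restricted to protocols that apply one fixed binary randomizer in every slot.
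\end{theorem}

A protocol can choose new questions for each user in the light of all earlier answers, and different questions can be unusual on different data sets. Yet $D$ looks at one fixed question at a time. When $\eps^2k/n\to0$, the theorem gives a necessary and sufficient condition: all protocols behave asymptotically as on \iid{} data if and only if $\hP\phi-P\phi=o_{\P}(1/(\eps\sqrt k))$ for every deterministic sequence of $\phi\in\B$.

\begin{example}{(Sharpness of Theorem \ref{thm:tv}).}
\label{exa:copies}
Take $m=n/\rho$ independent fair signs and copy each of them $\rho$ times. If $\kappa=\rho\eps^2k/n\le1$, then $\phi(x)=x$ gives $D\ge1-\cos(\sqrt{\kappa/m})^m\ge1-e^{-\kappa/2}$. So the distance is of order $\kappa$ once $\rho$ exceeds an absolute constant.
\end{example}

\subsection{High-Probability Bound}

Theorem \ref{thm:tv} is uninformative when $\rho\eps^2k/n$ is large, and its additive error hides small failure probabilities. Entropic dependence removes both limitations.

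\begin{theorem}
\label{thm:tail}
Let $X^n$ fulfill Assumption \ref{ass:ent}, let $\eps\le1$ and put $\kappa=\rho\eps^2k/n$. For every $\eps$-LDP protocol with $k\le n$ slots and every event $A$,
\[
\Md(A)\le e^{C(\kappa+\eps^2)}\,M_P(A)^{c/(1+\kappa)} .
\]
Along any sequence of data laws and protocols with bounded $\kappa$, the laws $\Md$ and $M_P$ are mutually contiguous.
\end{theorem}

\section{Estimation and Inference}
\label{sec:stat}

A \emph{problem} assigns to each $P$ in some model a measurable set of correct outputs. Estimation within a given loss, testing, learning and coverage are all of this form. On dependent data, $P$ is the average marginal, which is the common marginal if there is one. Theorem \ref{thm:tv} immediately gives the following.

\begin{corollary}
\label{cor:transfer}
Let $\eps\le1$ and $\gamma>0$, let $X^n$ fulfill Assumption \ref{ass:var}, and let
\[
n\ge k\cdot\max\{1,(\rho+6)\eps^2/\gamma\}.
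\]
For every problem and every $\eps$-LDP protocol with $k$ slots, the failure probabilities under Algorithm \ref{alg:order} and on \iid{} data from $P$ differ by at most $\gamma$.
\end{corollary}

The comparison is two-sided. Hence \iid{} lower bounds apply to Algorithm \ref{alg:order} as well, under each such dependence structure and not only under the worst one.

\paragraph{Estimation.}
At a fixed confidence level we may take $k\asymp n/(1+\rho\eps^2)$. So in any \iid{} rate that depends on $1/(n\eps^2)$, this quantity is replaced by $1/(n\eps^2)+\rho/n$. For instance, \citet{djw2018} estimate a density of Sobolev smoothness $s$ on $[0,1]$ with squared $L^2$ error of order $(k\eps^2)^{-2s/(2s+2)}$. Under Assumption \ref{ass:var} alone, their estimator achieves
\[
\|\hat f-f\|_2^2=O_\P\Big(\Big(\frac1{n\eps^2}+\frac\rho n\Big)^{2s/(2s+2)}\Big).
\]
The same argument applies to adaptive methods such as locally private stochastic gradient descent. Under Assumption \ref{ass:ent} no user has to be discarded.

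\begin{corollary}
Let $\eps\le1$, $k=n$, and let $X^n$ fulfill Assumption \ref{ass:ent}. If the loss $\ell\ge0$ of an $\eps$-LDP estimator satisfies $M_P(\ell>rt)\le2e^{-t}$ for all $t>0$, then its expectation under $\Md$ is $\lesssim(1+\rho\eps^2)^2r$. If $\rho\eps^2$ is bounded, every rate in probability on \iid{} data also holds under $\Md$.
\end{corollary}

The first claim follows by integrating Theorem \ref{thm:tail} over $t$, and the second by contiguity.

\paragraph{Inference.}
A confidence set with \iid{} coverage $1-\beta$ has coverage at least $1-\beta-(\rho+6)\eps^2k/n$ under Assumption \ref{ass:var}. The size and power of a test change by no more than this amount. So \iid{} inference is asymptotically valid, with no correction, whenever $(1+\rho)\eps^2k/n\to0$.

\paragraph{Optimality.}
The factor $1+\rho\eps^2$ cannot be improved. Consider testing whether a sign has mean $\alpha$ or $-\alpha$, with $\alpha\le1/2$. Randomized response does this with $k\asymp1/(\alpha\eps)^2$ \iid{} users, and $n\gtrsim k$ is necessary by Lemma \ref{lem:orth}. If each sign is copied $\rho$ times, even a non-private test needs $n/\rho\gtrsim1/\alpha^2$, that is, $n\gtrsim\rho\eps^2k$.

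\section{The Central Model}
\label{sec:central}

A curator can compare records with each other and so can see dependence directly. A general transfer is still possible under Assumption \ref{ass:ent}, but it costs much more.

\begin{theorem}
\label{thm:central}
\begin{enumerate}[(i)]
\item Let $\X$ be finite and let $X^n$ fulfill Assumption \ref{ass:ent}. For a uniformly random injection $\pi:[k]\to[n]$,
\[
\TV\big(\operatorname{Law}(X_{\pi(1)},\dots,X_{\pi(k)}),P^{\otimes k}\big)\le\frac{k^2}{2n}+\sqrt{\frac{\rho k^2\log|\X|}{4n}} .
\]
\item Let $\eps\le1$. Take integers $k\ge2200/\eps$ and $s\ge2\log_2k$, and an even $\rho\ge2$. There are a domain with $s\le\log_2|\X|\le3s$, a testing problem on it, and a sample size $n\ge c\,\eps\rho k^2\log|\X|$ with the following property. An $\eps$-DP test has error at most $0.1$ on $k$ \iid{} records, but every test, private or not, has error at least $1/2$ on some law of $X^n$ that fulfills Assumption \ref{ass:ent}.
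\end{enumerate}
\end{theorem}

Subsampling preserves pure and approximate DP. By (i), $O(\rho k^2\log|\X|)$ dependent records can therefore replace $k$ \iid{} ones in any private algorithm, up to a small constant in the failure probability. By (ii) this is optimal at constant $\eps$. The hard instance is a social network in which both ends of each edge record it. The proof is in Appendix \ref{app:central}.

\section{Final remarks}

For questions about the marginal distribution, the \iid{} theory of local privacy is already a theory for weakly dependent data, provided that the users are visited in random order. We have treated pure local privacy, and our results do not cover online problems in which the order of arrival is imposed. When $\rho\eps^2$ is large, Corollary \ref{cor:transfer} is optimal over all problems, but a method designed for a particular problem can do better. We have not determined the best prefactor in Theorem \ref{thm:tail}, nor the dependence on small $\eps$ in Theorem \ref{thm:central}.

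\appendix

\section{Auxiliary Results}
\label{app:aux}

\subsection{Likelihood Ratios}

\begin{lemma}
\label{lem:orth}
Fix a protocol and a probability measure $Q$, and let $f_t(z,x)=g_t(z,x)/Qg_t(z,\cdot)-1$. For every nonempty $S\subseteq[k]$ and all points $x_t\in\X$,
\begin{equation}
\label{eq:orth}
\E_{Z\sim M_Q}\prod_{t\in S}f_t(Z,x_t)=0 .
\end{equation}
Moreover, $\KL(M_Q\|M_{Q'})\le\frac k2R^2(R-1)^2\TV(Q,Q')^2$ for every $Q'$.
\end{lemma}

\begin{proof}
The law $M_Q$ has density $\prod_tQg_t$. Hence $\prod_{t\in S}(1+f_t(\cdot,x_t))$ is the density with respect to $M_Q$ of the transcript when the slots in $S$ hold $x_t$ and the others hold \iid{} draws from $Q$. It has mean one for every $S$, and inclusion--exclusion gives \eqref{eq:orth}.

Next, $\KL(M_Q\|M_{Q'})=-\sum_t\E\log(1+Q'f_t)$. We have $\log(1+u)\ge u-R^2u^2/2$ when $1+u\ge1/R$. Since $\E\,Q'f_t=0$ and $|Q'f_t|\le(R-1)\TV(Q,Q')$, the bound follows.
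\end{proof}

\subsection{Permanents}

We use two classical facts. Every positive square matrix becomes doubly stochastic after multiplying its rows and columns by suitable positive numbers \citep{sinkhorn1964}. Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ \citep{egorychev1981,falikman1981}.

\begin{lemma}
\label{lem:perm}
Let $A=(a_{ti})$ be an $n\times n$ matrix with entries in $[1/R,R]$ and all row means equal to one. Let $c_i$ be its column means. Then
\begin{enumerate}[(i)]
\item $\per(A)/n!\ge\exp\big(-R^3\sum_i(c_i-1)^2\big)$,
\item $\per(A)/n!\le e^{C\eps^2}$ if $\eps\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i)]
Call a nonnegative matrix \emph{balanced} if its row and column means all equal one. Write $a_{ti}=u_tb^*_{ti}v_i$ with $b^*$ balanced. For any balanced $b$,
\begin{align*}
\log\frac{\per(A)}{n!}&\ge\sum_t\log u_t+\sum_i\log v_i=\frac1n\sum_{t,i}b_{ti}\log\frac{a_{ti}}{b^*_{ti}}\\
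&\ge-\frac1n\sum_{t,i}b_{ti}\log\frac{b_{ti}}{a_{ti}}\ge-\frac1n\sum_{t,i}\frac{(b_{ti}-a_{ti})^2}{a_{ti}} .
\end{align*}
The last two steps use $\sum b\log(b/b^*)\ge0$ and $\log x\le x-1$, together with the fact that $a$, $b$ and $b^*$ have the same total mass.

It remains to choose $b$. Let $a'_{ti}=a_{ti}/(c_i\vee1)$. The column means of $a'$ fall short of one by $d_i=(1-c_i)_+$, and its row means by $r_t=1-\frac1n\sum_ia'_{ti}\ge0$. Both deficits have the average $s=\frac1n\sum_i(1-c_i)_+=\frac1n\sum_i(c_i-1)_+$, and $r_t\le Rs$. If $s=0$, take $b=a$. Otherwise $b_{ti}=a'_{ti}+r_td_i/s$ is balanced. Treating $c_i\ge1$ and $c_i<1$ separately shows that $|b_{ti}-a_{ti}|\le R|c_i-1|$. With $a_{ti}\ge1/R$ this proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
The \emph{Gibbs matching} of a positive square matrix is a random perfect matching of rows to columns, with probability proportional to the product of its entries. A \emph{line} is a row or a column.

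\emph{Step 1: a coupling.} Take two $N\times N$ matrices with entries in $[1/e,e]$ that arise from a common rectangular matrix by adding one line each. We claim that their Gibbs matchings can be coupled so that, on average, at most $e^4$ pairs of the first are missing from the second. This is clear for $N=1$. For $N>1$, the partners $j$ of the two added lines $w$ and $w'$ have laws proportional to $w_jm_j$ and $w'_jm_j$. Here $m_j$ is the permanent of the common matrix without line $j$. The ratio of these laws is at least $e^{-4}$, so the partners can be made equal with probability at least $e^{-4}$. If they are equal, we complete the two matchings identically. If not, the two remaining matrices again share all lines but one. By induction the expected number is at most $1+(1-e^{-4})e^4=e^4$.

\emph{Step 2: interpolation.} For $s\in[0,1]$ let $b_{ti}=1+s(a_{ti}-1)$ and $F(s)=\log(\per(b)/n!)$, so that $F(0)=0$. The matrix $b$ has row means one and entries in $[1/e,e]$, and $|b_{ti}-1|\le2s\eps$. Let $\sigma(j)$ be the row paired with column $j$ in its Gibbs matching, and put
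\[
U_j=\frac1{b_{\sigma(j)j}},\qquad V_i=\frac1n\sum_jb_{\sigma(j)i}\,U_j,\qquad y=\frac1n\sum_j\E U_j\ge\frac1e .
\]
Differentiation gives $F'(s)=n(1-y)/s$ for $s>0$.

\emph{Step 3: an identity.} Exchanging the partners of columns $i$ and $j$ is a bijection on matchings. It multiplies the weight by $b_{\sigma(j)i}b_{\sigma(i)j}U_iU_j$ and turns $U_j$ into $1/b_{\sigma(i)j}$. Therefore $\E U_j=\E[b_{\sigma(j)i}U_iU_j]$, which also holds for $i=j$. Averaging over $j$ gives $y=\E[U_iV_i]$ for every $i$.

\emph{Step 4: decorrelation.} Conditioning on two different values of $\sigma(i)$ leaves two matrices as in Step 1. The two conditional matchings can thus be coupled to differ in at most $1+e^4$ pairs on average. Each pair contributes $(1+O(s\eps))/n$ to $V_i$, and both matchings have $n$ pairs. Hence $\E[V_i\mid\sigma(i)]$ varies by $O(s\eps/n)$. Also, $U_i$ is a function of $\sigma(i)$ that varies by $O(s\eps)$. So $|\Cov(U_i,V_i)|\le\eta:=Cs^2\eps^2/n$.

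Since the row means are one, $\frac1n\sum_i\E V_i=y$. Thus some $i$ has $\E U_i+\E V_i\le2y$, and for this $i$ we get $y\le\E U_i\,\E V_i+\eta\le y^2+\eta$. It follows that $1-y\le e\eta$ and $F'(s)\lesssim\eps^2$. Integrating over $s$ completes the proof.
\end{proof}

\subsection{A Factorization Lemma}

\begin{lemma}
\label{lem:factor}
Let $\Delta$ be a random signed measure on $\X$ whose total variation norm is at most a constant $L<\infty$. Let $\eta=\sup_{\phi\in\B}\E[1\wedge(\Delta\phi)^2]$. On the same probability space there is a random variable $w\in[0,1]$ such that
\[
\E[1-w]+\E[w(\Delta\phi)^2]\le C\eta\qquad\text{for all }\phi\in\B .
\]
The constant $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$.

\emph{Step 1: a tail bound outside a small event.} Call an event $A$ \emph{bad} if there are $\phi\in\B$ and $t\ge2$ such that $|\Delta\phi|>t$ on $A$ and $\P(A)>4\eta/t$. Let $A_1,\dots,A_J$ be disjoint bad events with witnesses $(\phi_j,t_j)$, and suppose that $\sum_j1/t_j\le1$. For independent fair signs $r_j$, the function $\phi=\sum_jr_j\phi_j/t_j$ lies in $\B$. On $A_j$, flipping $r_j$ changes $\Delta\phi$ by more than $2$, so $|\Delta\phi|>1$ for at least half of the sign vectors. Hence
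\[
\P\Big(\bigcup_jA_j\Big)\le2\eta,\qquad\text{and therefore}\qquad\sum_j1/t_j<1/2 .
\]
One more bad event keeps the sum below $1$. By induction, both conclusions hold for every finite disjoint family of bad events. Since $t_j\le L$, there is such a family of maximal size. Let $\mathcal E$ be the complement of its union. Then $\P(\mathcal E^c)\le2\eta$, and $\P(\mathcal E\cap\{|\Delta\phi|>t\})\le4\eta/t$ for all $\phi\in\B$ and $t\ge2$.

Let $h(v)=v\wedge v^{1/4}$ for $v\ge0$. Using the definition of $\eta$ on $\{|\Delta\phi|\le2\}$ and summing the tail bound over $t=2,4,8,\dots$ gives
\begin{equation}
\label{eq:weak}
\E[\mathbf 1_{\mathcal E}\,h((\Delta\phi)^2)]\le C_1\eta\qquad\text{for all }\phi\in\B ,
\end{equation}
with an absolute constant $C_1$. The function $h$ is increasing, concave and subadditive. It satisfies $h(\lambda v)\le\lambda h(v)$ for $\lambda\ge1$ and $h(\lambda v)\le\lambda^{1/4}h(v)$ for $\lambda\le1$.

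\emph{Step 2: from one function to many.} Let $H$ be the supremum of $\E[\mathbf 1_{\mathcal E}\,h(\sum_j(\Delta\psi_j)^2)]$ over finite families of measurable functions with $\sum_j\psi_j^2\le1$ pointwise. It is finite, because $\sum_j(\Delta\psi_j)^2\le L^2$. Fix such a family and let $G=\sum_jr_j\psi_j$. We write $\E_r$ for the expectation over the signs.

The fourth moment of a Rademacher sum is at most three times its squared second moment. By the Paley--Zygmund inequality, $(\Delta G)^2\ge\frac12\sum_j(\Delta\psi_j)^2$ with probability at least $1/12$ over the signs. Write $G=G'+G''$ with $G'=G\mathbf 1\{|G|\le b\}$ and $b\ge2$. Then, using Jensen's inequality for the last term,
\[
h\Big(\sum_j(\Delta\psi_j)^2\Big)\le24\,\E_rh((\Delta G)^2)\le48\,\E_rh((\Delta G')^2)+48\,h\big(\E_r(\Delta G'')^2\big).
\]
We have $G'/b\in\B$, and $\E_rG''(x)^2\le\lambda:=3/b^2$ for all $x$. Since $\E_r$ is a finite average, $\E_r(\Delta G'')^2$ is $\lambda$ times a sum of the kind that defines $H$. Together with \eqref{eq:weak} this gives $H\le48b^2C_1\eta+48\lambda^{1/4}H$. Choosing $b$ so that $48\lambda^{1/4}=1/2$ shows that $H\lesssim\eta$.

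\emph{Step 3: duality.} For a finitely supported probability measure $\nu$ on $\B$, put
\[
\Gamma(w,\nu)=\E\Big[1-w+w\int(\Delta\phi)^2d\nu(\phi)\Big].
\]
Apply Step 2 to the functions $\sqrt{\nu(\phi)}\,\phi$. As $1\wedge v\le h(v)$,
\[
\min_{0\le w\le1}\Gamma(w,\nu)=\E\Big[1\wedge\int(\Delta\phi)^2d\nu\Big]\le\P(\mathcal E^c)+H\lesssim\eta .
\]
The set $\{0\le w\le1\}$ is convex and weakly compact in $L^2$. The function $\Gamma$ is affine in each argument and weakly continuous in $w$. Ky Fan's minimax theorem thus gives a single $w$ that works for all $\nu$.
\end{proof}

\section{Proofs of Section \ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
By the arithmetic-geometric mean inequality, Assumption \ref{ass:ent} follows from
\begin{equation}
\label{eq:holder}
\E\prod_ie^{\phi(X_i)}\le\prod_i\big(\E e^{\rho\phi(X_i)}\big)^{1/\rho}.
\end{equation}
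In case (a), \eqref{eq:holder} is the generalized H\"older inequality of \citet{finner1992}. In case (b) it is \citet[Theorem 1]{cdp2015}.

(c) Let $\mu$ be the law of $(Y^n,X^n)$ and let $\nu$ be its tilt by $\exp(\sum_i\phi(X_i))$. Write $\mu_i,\nu_i$ for the two laws of $X_i$, and $K=\KL(\nu_Y\|\mu_Y)$. Let $\nu_i^y$ be the law of $X_i$ given $Y^n=y$ under $\nu$, and let $k_i(y)=\KL(\nu_i^y\|\mathcal N(y_i,s^2I))$. The chain rule gives $\KL(\nu\|\mu)\ge K+\E_\nu\sum_ik_i(Y^n)$.

The mean of $\nu_i^y$ is within $s\sqrt{2k_i(y)}$ of $y_i$. So for any $y'$, with $r=\rho_0/s^2$,
\[
\KL(\nu_i^y\|\mathcal N(y_i',s^2I))\le\Big(\sqrt{k_i(y)}+\frac{\|y_i-y_i'\|}{\sqrt2s}\Big)^2\le(1+r)\Big(k_i(y)+\frac{\|y_i-y_i'\|^2}{2\rho_0}\Big).
\]
By \citet{ov2000}, there is a coupling of $y\sim\nu_Y$ and $y'\sim\mu_Y$ with $\E\|y-y'\|^2\le2\rho_0K$. Joint convexity of $\KL$ now gives $\sum_i\KL(\nu_i\|\mu_i)\le\rho\KL(\nu\|\mu)$ with $\rho=1+r$. This proves \eqref{eq:holder}, because
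\[
\log\E e^{\sum_i\phi(X_i)}=\sum_i\nu_i\phi-\KL(\nu\|\mu)\le\sum_i\Big(\nu_i\phi-\frac{\KL(\nu_i\|\mu_i)}\rho\Big)\le\frac1\rho\sum_i\log\mu_ie^{\rho\phi}.
\]

(d) By approximation we may take $\phi\in\B$ smooth with bounded derivatives. With $s=\beta^{-1/2}$, set
\[
\psi(x)=\frac1s\int_0^s\phi(x+u)\,du,\qquad w(x)=-\int_0^s(1-u/s)\phi(x+u)\,du .
\]
Then $\phi=\psi+w'$, $|\psi'|\le2/s$, $|w|\le s/2$ and $|w'|\le2$. For $W(x)=(w(x_i))_i$ we have
\[
\sum_i\phi(x_i)=\sum_i\psi(x_i)+(\operatorname{div}W-W\cdot\nabla V)+W\cdot\nabla V .
\]
The log-Sobolev inequality implies a Poincar\'e inequality with constant $\rho_0$, so the first term has variance at most $4\rho_0\beta n$. By integration by parts, the second has second moment $\E[\sum_iw'(X_i)^2+W^\top\nabla^2VW]\le4.25n$, and $\E\|\nabla V\|^2=\E\operatorname{tr}\nabla^2V\le\beta n$. The gradient of the third term has norm at most $2\|\nabla V\|+\sqrt{\beta n}/2$, so its variance is at most $6.25\rho_0\beta n$. The variance of the sum is at most three times the sum of these bounds.

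(e) This follows from the covariance inequality $|\Cov(\phi(X_i),\phi(X_j))|\le4\alpha_{|i-j|}$ \citep{ibragimov1962}. Under pairwise independence the covariances vanish.
\end{proof}

\section{Proofs of Section \ref{sec:local}}
\label{app:local}

\subsection{Proof of the Total Variation Bound}

\begin{proof}[Proof of Lemma \ref{lem:without}]
Condition on $X^n=x$ and define $f_t$ as in Lemma \ref{lem:orth} with $Q=\hP$. For a transcript $z$, let $a_{ti}=1+f_t(z,x_i)$ for $t\le k$ and $a_{ti}=1$ for $k<t\le n$. This matrix $A(z)$ satisfies the conditions of Lemma \ref{lem:perm}. The output of Algorithm \ref{alg:order} has the density
\[
\E_\pi\prod_{t\le k}a_{t\pi(t)}=\per(A(z))/n!
\]
with respect to $M_{\hP}$. Lemma \ref{lem:perm}(ii) and averaging over $x$ prove the second claim.

By Lemma \ref{lem:perm}(i), the density is at least $e^{-W}$, where
\[
W=\frac{R^3}{n^2}\sum_{i=1}^n\Big(\sum_{t\le k}f_t(z,x_i)\Big)^2 .
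\]
The conditional total variation distance is therefore at most $\E_{M_{\hP}}[1-e^{-W}]\le\E_{M_{\hP}}W$. The cross terms vanish by \eqref{eq:orth}, so $\E_{M_{\hP}}W=\frac{R^3}n\sum_t\E_{M_{\hP}}[\hP f_t^2]$. A function with values in $[1,R]$ and mean $u$ has variance at most $(R-u)(u-1)$. Hence
\[
\hP f_t^2\le\max_{1\le u\le R}\frac{(R-u)(u-1)}{u^2}=\frac{(R-1)^2}{4R}.
\]
Thus $\E_{M_{\hP}}W\le R^2(R-1)^2k/(4n)$, and averaging over $x$ proves the first claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:with}]
Fix $z$. The variable $\hP g_t$ is at least one and has mean $Pg_t$. Since $\log''\ge-1$ on $[1,\infty)$, we have $\E\log\hP g_t\ge\log Pg_t-v/2$. Jensen's inequality gives
\[
\frac{d\bar M}{dM_P}(z)=\E\prod_t\frac{\hP g_t}{Pg_t}\ge\exp\Big(\sum_t\E\log\frac{\hP g_t}{Pg_t}\Big)\ge e^{-kv/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Each $g_t(z,\cdot)$ is a constant plus $(R-1)/2$ times a function in $\B$. So Lemma \ref{lem:with} applies with $v=\rho(R-1)^2/(4n)$. Adding the bound of Lemma \ref{lem:without} gives the first claim. The second follows from $R-1\le(e-1)\eps$ and $R\le e$.
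\end{proof}

\subsection{Proof of the Characterization}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:without} it suffices to prove $\sup_{\mathcal A}\TV(\bar M,M_P)\asymp D$. Let $\Delta=\eps\sqrt k(\hP-P)$.

\emph{Upper bound.} We may assume that $D$ is below a small absolute constant. For all real $u$,
\[
\int_0^1(1-\cos su)\,ds=1-\frac{\sin u}u\ge\frac{1\wedge u^2}7 .
\]
As $s\phi\in\B$ for $s\in[0,1]$, this gives $\E[1\wedge(\Delta\phi)^2]\le7D$ for all $\phi\in\B$. Let $w=w(X^n)$ be given by Lemma \ref{lem:factor}. Reweight the law of $X^n$ by $w/\E w$ and mark the resulting objects with a prime, so that $P'=\E'\hP$ and $\bar M'=\E'M_{\hP}$. We bound three distances.

First, $\TV(\bar M,\bar M')\le\E[1-w]\lesssim D$.

Second, $\E'(\Delta\phi)^2\lesssim D$ for all $\phi\in\B$, so $\Var'(\hP g_t)\lesssim D/k$. Lemma \ref{lem:with} gives $\TV(\bar M',M_{P'})\lesssim D$.

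Third, $|u-\sin u|\le u^2$ implies
\[
|\E[w\,\Delta\phi]|\le|\E\sin\Delta\phi|+\E[1-w]+\E[w(\Delta\phi)^2]\lesssim D .
\]
Hence $\eps\sqrt k\,\TV(P,P')\lesssim D$. Lemma \ref{lem:orth} and Pinsker's inequality give $\TV(M_{P'},M_P)\lesssim D$. The triangle inequality completes the upper bound.

\emph{Lower bound.} Fix $\phi\in\B$. Let a user with record $x$ report a sign with mean $\tanh(\eps/2)(\phi(x)-P\phi)/2$. This is $\eps$-LDP. Under $M_P$ the reports are independent fair signs. Under $M_{\hP}$ they are independent with mean
\[
y=\frac{\tanh(\eps/2)}{2\eps\sqrt k}\,u,\qquad u:=\Delta\phi .
\]
Let $l$ be the largest odd integer with $l\le k/2$, so that $l\asymp k$ and $\sqrt l\,|y|\asymp|u|$. Let $S_1$ and $S_2$ be the majority signs of two disjoint groups of $l$ reports, and let $\psi(y)$ be their mean under $M_{\hP}$. The statistics $S_1$ and $S_1S_2$ have mean zero under $M_P$. Therefore
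\begin{equation}
\label{eq:maj}
|\E\psi(y)|\vee\E\psi(y)^2\le2\TV(\bar M,M_P).
\end{equation}
The function $\psi$ is odd. Its derivative is $l$ times the probability that $l-1$ reports are tied:
\[
\psi'(y)=c_l(1-y^2)^{(l-1)/2},\qquad c_l=l\binom{l-1}{(l-1)/2}2^{-(l-1)}\asymp\sqrt l .
\]
Bernoulli's inequality gives $|\psi(y)|\gtrsim1\wedge|u|$ and $|\psi(y)-c_ly|\lesssim|u|^3$. Write $u=bc_ly$, where $b\asymp1$ is deterministic. Treating $|u|\le1$ and $|u|>1$ separately, we obtain
\[
|e^{\mathrm iu}-1-\mathrm ib\,\psi(y)|\lesssim1\wedge u^2\lesssim\psi(y)^2 .
\]
By \eqref{eq:maj}, $|\E e^{\mathrm iu}-1|\lesssim\TV(\bar M,M_P)$. Now take the supremum over $\phi$.
\end{proof}

\subsection{Proof of the High-Probability Bound}

The idea is to bound a power of the likelihood ratio, for each transcript, by the likelihood ratio of an artificial model whose dependence is slightly stronger.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
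We may assume $\rho\le n$. Put $m=\lfloor n/\rho\rfloor$ and $\kappa_0=k\eps^2/m\le2\kappa$. As $m\le n/\rho$, Assumption \ref{ass:ent} gives
\begin{equation}
\label{eq:bl}
\E e^{\hP G}\le(Pe^{G/m})^m\qquad\text{for all bounded }G .
\end{equation}
Let $a_t=g_t/Pg_t$ and $f_t=a_t-1$. For fixed $z$, the function $a_t$ has values in $[1/R,R]$ and varies by at most $2\eps$. Let $\hP_Y$ be the empirical measure of $Y_1,\dots,Y_m$, and define
\[
L(z)=\frac{d\bar M}{dM_P}(z)=\E\prod_t\hP a_t,\qquad L^*(z)=\E_{Y\sim P^{\otimes m}}\prod_t\Big(1+\frac54\hP_Yf_t\Big).
\]
Every factor in $L^*$ is at least $1-\frac54(1-1/e)>1/5$. Expanding the product and using \eqref{eq:orth} shows that $\E_{M_P}L^*=1$. We will prove that for every $z$,
\begin{equation}
\label{eq:dom}
L(z)^{1+\delta}\le e^{20\kappa_0}L^*(z),\qquad\delta:=\frac1{250(1+\kappa_0)} .
\end{equation}

\emph{Step 1: an upper bound on $L$.} Fix $z$. For $y\in[1/R,R]^k$, let $G_y=\sum_t(a_t/y_t-1)$, and let $Q_y$ be the probability measure proportional to $e^{G_y/m}P$. The map $y\mapsto(Q_ya_t)_t$ is a continuous self-map of $[1/R,R]^k$. By Brouwer's theorem it has a fixed point $y$, for which we write $G$ and $Q$. Then $QG=0$, and so
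\[
K:=m\KL(Q\|P)=-m\log Pe^{G/m}.
\]
Concavity of the logarithm gives $\sum_t\log\hP a_t\le\sum_t\log y_t+\hP G$. Define $\Phi(\theta)=\sum_t\log(1+\theta\,Qf_t)$, so that $\Phi(1)=\sum_t\log y_t$. By \eqref{eq:bl},
\begin{equation}
\label{eq:up}
\log L\le\Phi(1)-K .
\end{equation}

\emph{Step 2: extrapolation.} Pinsker's inequality gives $\sum_t(Qf_t)^2\le4k\eps^2\TV(Q,P)^2\le2\kappa_0K$. So $\Phi''\ge-50\kappa_0K$ on $[0,5/4]$. Taylor expansion at $\theta=1$ yields
\[
0=\Phi(0)\ge\Phi(1)-\Phi'(1)-25\kappa_0K,\qquad\Phi(1+\delta)\ge\Phi(1)+\delta\Phi'(1)-25\delta^2\kappa_0K .
\]
Eliminating $\Phi'(1)$ and using $50\delta\kappa_0\le1/5$, we get
\begin{equation}
\label{eq:extra}
\Phi(1+\delta)\ge(1+\delta)\Phi(1)-K/5 .
\end{equation}

\emph{Step 3: a lower bound on $L^*$.} Let $Q'=P+\frac45(1+\delta)(Q-P)$. This is a mixture of $P$ and $Q$, so $m\KL(Q'\|P)\le\frac45(1+\delta)K$. If the $Y_j$ are \iid{} from $Q'$, the factor $1+\frac54\hP_Yf_t$ has mean $1+(1+\delta)Qf_t$ and variance at most $\frac{25}{16}\eps^2/m$. Also $\log''\ge-25$ on its range. Changing measure from $P^{\otimes m}$ to $Q'^{\otimes m}$ and applying Jensen's inequality,
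\begin{align*}
\log L^*&\ge\E_{Y\sim Q'^{\otimes m}}\sum_t\log\Big(1+\frac54\hP_Yf_t\Big)-m\KL(Q'\|P)\\
&\ge\Phi(1+\delta)-20\kappa_0-\tfrac45(1+\delta)K\\
&\ge(1+\delta)(\Phi(1)-K)-20\kappa_0 .
\end{align*}
The last step uses \eqref{eq:extra}. Together with \eqref{eq:up} this proves \eqref{eq:dom}.

\emph{Step 4: conclusion.} By \eqref{eq:dom}, $\E_{M_P}L^{1+\delta}\le e^{20\kappa_0}$. H\"older's inequality gives $\bar M(A)\le e^{20\kappa_0}M_P(A)^{\delta/(1+\delta)}$. The second claim of Lemma \ref{lem:without} now proves the stated bound, and hence one direction of contiguity.

For the other direction, recall that in the proof of Lemma \ref{lem:without} the conditional density is at least $e^{-W}$, with $\E_{M_{\hP}}W\le C$. Markov's inequality and Lemma \ref{lem:with} give, for all $t>0$,
\[
\Md(A)\ge e^{-t}\big(\bar M(A)-C/t\big)\ge e^{-t}\big(e^{-\kappa/2}M_P(A)-C/t\big).
\]
So if $\kappa$ is bounded, $\Md(A)\to0$ implies $M_P(A)\to0$.
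\end{proof}

\section{Proofs of Section \ref{sec:central}}
\label{app:central}

\begin{proof}[Proof of Theorem \ref{thm:central}(i)]
Let $Y_1,\dots,Y_k$ be drawn from the data with replacement. This changes the law of the subsample by at most the collision probability $k^2/(2n)$. Let $\mu$ be the law of $X^n$. For any other law $\nu$, the Donsker--Varadhan formula and Assumption \ref{ass:ent} give
\[
\KL(\nu\|\mu)\ge\frac n\rho\sup_\phi\big((\E_\nu\hP)\phi-\log Pe^\phi\big)=\frac n\rho\KL(\E_\nu\hP\|P).
\]
Take for $\nu$ the law of $X^n$ given $Y^t$. Then $\E_\nu\hP$ is the law of $Y_{t+1}$ given $Y^t$, and the mean of $\KL(\nu\|\mu)$ is the mutual information $I(X^n;Y^t)\le t\log|\X|$. By the chain rule, $\KL(\operatorname{Law}(Y^k)\|P^{\otimes k})\le\rho k^2\log|\X|/(2n)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:central}(ii)]
Let $J=\lfloor\eps k^2/2200\rfloor$, so that $k\le J\le k^2$. Let $\X=[J]\times[s]\times\{0,1\}^s$, which has the stated size. A record $(j,u,x)$ lists the relations $x$ of member $u$ of community $j$. The null hypothesis is that $P$ is uniform on $\X$. The alternative is that $P=P_b$ for some tuple $b=(b^1,\dots,b^J)$ of symmetric binary $s\times s$ matrices, where $P_b$ is uniform on the $Js$ records $(j,u,b^j_{u\cdot})$.

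\emph{Dependent data.} Let $n=\rho Js/2\gtrsim\eps\rho k^2\log|\X|$. Let $x(b)$ be the data set that contains each record $(j,u,b^j_{u\cdot})$ exactly $\rho/2$ times, in a fixed order. For fixed $b$ it is deterministic, so it fulfills Assumption \ref{ass:ent}, with average marginal $P_b$. For uniformly random $b$, each independent bit affects at most $\rho$ records. So $x(b)$ again fulfills the assumption by Lemma \ref{lem:examples}(a), now with a uniform average marginal. Thus a null law is a mixture of alternative laws, and every test errs with probability at least $1/2$ on one of these laws.

\emph{Independent data.} Say that community $j$ has a \emph{conflict} if the sample contains two records $(j,u,x)$ and $(j,v,x')$ with $x_v\ne x'_u$. Let $N$ be the number of such communities. Adding a record increases $N$ by zero or one, so replacing a record changes $N$ by at most one. The test that accepts the null when $N+\operatorname{Lap}(0,1/\eps)>25/\eps$ is therefore $\eps$-DP.

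Under every $P_b$ we have $N=0$. Under the null, a community with exactly two sampled records has a conflict with probability $1/2$, so
\[
\E N\ge\frac J2\binom k2J^{-2}(1-1/J)^{k-2}\ge\frac{k^2}{8eJ}\ge\frac{100}\eps .
\]
Given the numbers of records in the communities, conflicts are independent, with probabilities that increase with these numbers. Multinomial counts are negatively associated \citep{jp1983}, so $\Var(N)\le\E N$. Chebyshev's inequality gives $\P(N<50/\eps)\le4/\E N\le0.04$. The Laplace noise exceeds $25/\eps$ in absolute value with probability $e^{-25}$. Both errors are thus below $0.1$.
\end{proof}

\end{document}
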